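\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Pot}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

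\title{Sharp structured backward errors in confederate linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The roots of a polynomial of degree $n$ are often computed as the eigenvalues of a confederate matrix. This is the sum of a matrix $H$, which depends only on the basis, and of a rank one term carrying the coefficients. Noferini, Robol, and Vandebril bounded the effect on the coefficients of separate perturbations of the two addends, to first order and for normal $H$. We prove a bound with no neglected terms and with best possible amplification factors. It holds in every degree-graded basis, under an explicit smallness condition on the perturbations. For bases orthonormal with respect to a positive measure in the complex plane, we then determine up to an absolute constant the worst-case factor by which an error on $H$, in the spectral norm, is amplified into a relative error on the coefficients, in the Euclidean norm. The factor is at least the $L^2$ Markov constant $\MM$ of the measure, it differs from an explicit truncated potential by at most $230\MM$, and it is $O(\MM\log n)$. Normality of $H$ is not needed. The factor equals $\pi^{-1}n\log n+O(n)$ for companion matrices, and has exact order $n^2$ for every doubling weight on $[-1,1]$. If only the largest coefficient of the error is measured, the exact order is $n^{3/2}$ for Chebyshev polynomials, where the known bound was $n^{5/2}$, and $n^{\max\{3/2,\,1-\alpha,\,1-\beta\}}$ for orthonormal Jacobi polynomials with fixed $\alpha,\beta>-1$.
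\end{abstract}

\section{Introduction}
Many rootfinders in everyday use are eigensolvers applied to a companion, colleague, or comrade matrix. Their stability does not follow from that of the eigensolver, because the backward error on the matrix still has to be carried back to the polynomial. Edelman and Murakami \cite{em} showed that, with the unstructured QR algorithm and the monomial basis, the resulting error can be quadratic in the norm of the coefficients. Other bases were treated by Nakatsukasa and Noferini \cite{nn} and by Noferini and P\'erez \cite{np}. One remedy is to scale the polynomial and work with a pencil; see \cite{vd,lvv,nn}, the rigorous bounds for block Kronecker pencils in \cite{dlpv}, and the recent study of scaled companion pencils in \cite{perez}.

A second remedy exploits structure. The confederate matrix of a polynomial $p$ has the form $C=H-\chi^{-1}e_1c^T$, where $H$ and $\chi$ depend only on the basis and $c$ lists the coefficients. A structured algorithm may commit separate errors on $H$, $e_1$, and $c$, of sizes $\epsilon_H$, $\epsilon_1$, and $\epsilon_c$. Aurentz et al.\ \cite{amrvw} discovered that for companion matrices such errors lead to a backward error on $p$ that is only linear in $\norm{c}$.

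Noferini, Robol, and Vandebril \cite{nrv} extended this principle to other bases with normal $H$, and theirs is the work closest to ours. Their main result \cite[Theorem 5.1]{nrv} is a first order bound for polynomials orthogonal on $[-1,1]$, obtained by interpolating pointwise estimates at auxiliary nodes. For the Chebyshev coefficients of the error it gives \cite[Corollary 5.4]{nrv}
\begin{equation}\label{eq:old}
|\delta p_j|\le (5n^2+16n^{5/2}\norm{c})\,\epsilon_H+6n^2\norm{c}\,\epsilon_1+2n^{5/2}\epsilon_c+O(\epsilon_H^2+\epsilon_1^2+\epsilon_c^2).
\end{equation}
For Jacobi polynomials their bound contains $n^{7/2}$, multiplied by further factors whose growth in $n$ depends on the parameters of the weight. They conjectured that one of their intermediate estimates can be lowered from $n^3$ to $n^2$.

Later progress has concerned the algorithms. Casulli and Robol \cite{cr} gave a structured QR iteration whose stability can be checked at runtime. Serkh and Rokhlin \cite{sr} gave one that provably has a backward error of the required form, and they deduce its stability as a rootfinder from \eqref{eq:old}. Zhang and Rokhlin \cite{zr} adapted that algorithm to complex domains, where $H$ need not be normal. As far as we know, the estimates of \cite{nrv} are still the best available for structured errors on comrade matrices. They leave open how large the amplification really is, how small the errors must be for a linear bound to hold, and whether normality matters.

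In this paper we answer these three questions. First, in every degree-graded basis we prove that
\[
\norm{\delta p}\le\frac{\kappa_H\norm{p}\epsilon_H+\kappa_1\norm{c}\epsilon_1+\epsilon_c}{1-\kappa_H\epsilon_H-2\kappa_1\epsilon_1}
\]
whenever the denominator is positive (Theorem~\ref{thm:exact}). Polynomials are measured here by the Euclidean norm of their coefficients. The factors $\kappa_H$ and $\kappa_1$ depend only on the basis, neither can be lowered, and $\kappa_1\le\kappa_H/|\chi|$.

Our main result, Theorem~\ref{thm:plane}, computes $\kappa_H$ when the basis $\phi_0,\dots,\phi_n$ is orthonormal with respect to a positive measure $\mu$ on $\C$. Let $\MM$ be the norm of $d/dx$ on the polynomials of degree at most $n$ in $L^2(\mu)$, and let
\[
\Pot=\sup_{z\in\C}\int\min\Bigl\{\MM,\frac1{|y-z|}\Bigr\}\sum_{j<n}|\phi_j(y)|^2\,d\mu(y).
\]
We show that
\[
\kappa_H\ge\MM,\qquad |\kappa_H-\Pot|\le230\,\MM,\qquad \Pot\le(1+7\log n)\,\MM .
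\]
Thus $\kappa_H$ is comparable to $\MM+\Pot$, with constants independent of the degree and of the measure. Since $\MM$ is the amplification of the shift $\delta H=\epsilon_HI$, no perturbation of $H$ is worse than a shift by more than a logarithmic factor. For measures on the real line we determine $\kappa_H$ within a factor of $4$, in terms of $\MM$ and of the zeros of $\phi_n$ (Theorem~\ref{thm:real}).

These results give the exact dependence on the degree for the classical bases. For companion matrices $\kappa_H=\pi^{-1}n\log n+O(n)$, to be compared with the order $n^{3/2}\log n$ in \cite[Section 4]{nrv}. For every doubling weight on $[-1,1]$, and so for every Jacobi weight, $\kappa_H$ has order $n^2$. For Chebyshev polynomials we prove a nonasymptotic bound whose first order part is
\begin{equation}\label{eq:new}
|\delta p_j|\le(2+8\norm{c})\,n^{3/2}\epsilon_H+n\norm{c}\,\epsilon_1+\epsilon_c .
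\end{equation}
It improves every term of \eqref{eq:old}, and none of its three powers of $n$ can be reduced. We also find the exact order of the coefficientwise amplification for all Jacobi weights, and prove the conjecture mentioned above.

Several of our tools are borrowed. Absorbing a perturbation by a transformation that restores the structure is the idea of \cite{vd,em}. Expressing linearizations through B\'ezoutians is classical; see \cite{nnt}. We control a singular kernel by the Fourier method of Bhatia, Davis, and McIntosh \cite{bdm}. Lemma~\ref{lem:growth} is a trace count in the spirit of Landau \cite{landau}, and the double integrals in our lower bound are those that express variances in orthogonal polynomial ensembles \cite{bd}. The facts on doubling weights are due to Mastroianni and Totik \cite{mt00,mt10}.

Section~\ref{sec:conf} sets up confederate matrices and the amplification factors, and Section~\ref{sec:mixed} proves the nonasymptotic bound. Section~\ref{sec:plane} treats measures in the plane, with the companion matrix as an example. Section~\ref{sec:real} treats the real line, with Chebyshev and Jacobi polynomials in detail. Section~\ref{sec:conc} collects some open questions.

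\section{Confederate matrices}\label{sec:conf}
We begin with arbitrary bases and then specialize to orthonormal ones. Throughout, $n\ge2$, and $\PP_k$ is the space of complex polynomials of degree at most $k$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

\subsection{Definitions and amplification factors}
Let $\phi_0,\dots,\phi_n$ be polynomials with $\deg\phi_j=j$ and leading coefficients $\nu_j$. Put $\chi=\nu_n/\nu_{n-1}$ and $\Phi=[\phi_{n-1},\dots,\phi_0]^T$. For $q\in\PP_n$, we write $\norm{q}$ and $\norm{q}_\infty$ for the Euclidean norm and the maximum norm of its coefficient vector in this basis. We call $p$ \emph{monic} if $p=\phi_n+c^T\Phi$ for some $c\in\C^n$.

There is a unique matrix $H$ with $(xI-H)\Phi(x)=\chi^{-1}\phi_n(x)e_1$, and it is upper Hessenberg with nonzero subdiagonal entries. The \emph{confederate matrix} of a monic $p$ is $C=H-\chi^{-1}e_1c^T$. It satisfies \cite[Definition 2.1 and Theorem 2.2]{nrv}
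\begin{equation}\label{eq:basic}
(xI-C)\Phi=\chi^{-1}p\,e_1,\qquad \nu_n\det(xI-C)=p,\qquad \nu_{n-1}\adj(xI-C)e_1=\Phi .
\end{equation}

Let $E\in\C^{n\times n}$, and define the constant matrix $Z_E$ by $Z_E\Phi(x)=\nu_{n-1}\adj(xI-H-E)e_1$. The formula for the determinant of a rank one update gives
\begin{equation}\label{eq:affine}
\nu_n\det(xI-C-E)=\nu_n\det(xI-H-E)+c^TZ_E\Phi(x),
\end{equation}
which is affine in $c$. Hence there is a unique linear operator $\RR_E$ on $\PP_n$ such that $\RR_Ep=\nu_n\det(xI-C-E)$ for all monic $p$, and $\RR_E(b^T\Phi)=b^TZ_E\Phi$ for all $b\in\C^n$. We set
\[
\LL_E=-\frac{d}{dt}\RR_{tE}\Big|_{t=0}.
\]
By Jacobi's formula,
\begin{equation}\label{eq:L}
\LL_Ep=\nu_n\tr\bigl(E\adj(xI-C)\bigr)\qquad\text{for monic }p .
\end{equation}
The operator $\LL_E$ maps $\PP_n$ into $\PP_{n-1}$ and is linear in $E$. Since $\RR_{tI}p(x)=p(x-t)$, we have $\LL_I=d/dx$.

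The vector $e_1$ is cyclic for $H$. So for each $f\in\C^n$ there is a unique matrix $G(f)$ that is a polynomial in $H$ and satisfies $G(f)e_1=f$.

\begin{definition}
The \emph{amplification factors} of the basis are
\[
\kappa_H=\max_{\norm{E}\le1,\ \norm{q}\le1}\norm{\LL_Eq},\qquad
\kappa_H^\infty=\max_{\norm{E}\le1,\ \norm{q}\le1}\norm{\LL_Eq}_\infty,\qquad
\kappa_1=\max_{\norm{f}\le1}\norm{G(f)},
\]
where $q$ ranges over $\PP_n$.
\end{definition}

Clearly $n^{-1/2}\kappa_H\le\kappa_H^\infty\le\kappa_H$. The matrix $G(f)$ commutes with $\adj(xI-H)$, so \eqref{eq:basic} and \eqref{eq:L}, applied to $p=\phi_n$, give
\begin{equation}\label{eq:G}
b^TG(f)\Phi=\nu_{n-1}\,b^T\adj(xI-H)f=\chi^{-1}\LL_{fb^T}\phi_n .
\end{equation}
In particular, $\kappa_1\le\kappa_H/|\chi|$.

\subsection{Orthonormal bases}\label{sec:ortho}
Let $\mu$ be a positive Borel measure on $\C$ with $\int(1+|x|)^{2n}d\mu<\infty$ and with at least $n+1$ points in its support. Let $\phi_0,\dots,\phi_n$ be its orthonormal polynomials, with $\nu_j>0$. Then $\norm{q}$ is the $L^2(\mu)$ norm of $q$, and $\int\Phi\Phi^*d\mu=I$. If $\mu$ is supported on $\R$, then $H$ is real symmetric and $C$ is the symmetrized comrade matrix used in \cite{nrv}. In general $H$ is not normal.

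The \emph{Markov constant} of $\mu$ is
\[
\MM=\max\{\norm{q'}:\ q\in\PP_n,\ \norm{q}\le1\}.
\]
Since $\LL_I=d/dx$, we have $\kappa_H\ge\MM$. If $D$ is the matrix with $\Phi'=D\Phi$, then
\begin{equation}\label{eq:D}
\norm{D}\le\MM,\qquad \Phi(x+\zeta)=e^{\zeta D}\Phi(x).
\end{equation}

\begin{lemma}\label{lem:bezout}
For all $E\in\C^{n\times n}$ and $q\in\PP_n$,
\begin{equation}\label{eq:bezout}
(\LL_Eq)(x)=\int\Phi(y)^*E\;\frac{q(x)\Phi(y)-q(y)\Phi(x)}{x-y}\,d\mu(y),
\end{equation}
where the quotient is read as a vector of polynomials in $x$ and $y$.
\end{lemma}

\begin{proof}
By linearity we may take $q=p$ monic. Denote the quotient by $\beta(x,y)$. By \eqref{eq:basic},
\[
(xI-C)\Phi(y)=(x-y)\Phi(y)+\chi^{-1}p(y)e_1,\qquad (xI-C)\Phi(x)=\chi^{-1}p(x)e_1 .
\]
Therefore $(xI-C)\beta(x,y)=p(x)\Phi(y)$. Multiplying by $\Phi(y)^*$ and integrating, we find
\[
\int\beta(x,y)\Phi(y)^*d\mu(y)=p(x)(xI-C)^{-1}=\nu_n\adj(xI-C).
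\]
The claim now follows from \eqref{eq:L}.
\end{proof}

We will handle the kernel $1/(x-y)$ by means of two known facts. The first is due to Sz.-Nagy and the second to Bhatia, Davis, and Koosis \cite{bdk}. Both are discussed in \cite[Section VII.2]{bhatia}.

\begin{lemma}\label{lem:fourier}
\begin{enumerate}
\item The infimum of $\norm{\psi}_{L^1}$, over all $\psi\in L^1(\R)$ with $\int e^{\ii\xi s}\psi(\xi)\,d\xi=1/s$ for real $|s|\ge1$, is $\pi/2$.
\item There is $\psi\in L^1(\C)$ with $\norm{\psi}_{L^1}\le3$ such that $F(\zeta):=\int e^{\ii\re(\bar\xi\zeta)}\psi(\xi)\,dA(\xi)$ equals $1/\zeta$ for $|\zeta|\ge1$. Here $dA$ is area measure.
\end{enumerate}
\end{lemma}

\section{Mixed backward error analysis}\label{sec:mixed}
In this section the basis is any degree-graded one. We adopt the error model of \cite{nrv}, namely
\begin{equation}\label{eq:model}
\begin{gathered}
C+\delta C=H+\delta H-\chi^{-1}(e_1+\delta e_1)(c+\delta c)^T,\\
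\norm{\delta H}\le\epsilon_H,\qquad\norm{\delta e_1}\le\epsilon_1,\qquad\norm{\delta c}\le\epsilon_c,
\end{gathered}
\end{equation}
with complex perturbations. We define $\delta p\in\PP_{n-1}$ by $p+\delta p=\nu_n\det(xI-C-\delta C)$.

The following lemma shows that the exact effect of a perturbation of $H$ is the first order effect of another perturbation, whose norm we can control.

\begin{lemma}\label{lem:fixed}
For every $E$ we have $\RR_E=I-\LL_{EZ_E}$. If $\kappa_H\norm{E}<1$, then $\norm{Z_E}\le(1-\kappa_H\norm{E})^{-1}$.
\end{lemma}

\begin{proof}
Write $Z=Z_E$ and let $p$ be monic. Comparing the coefficients of $x^{n-1}$ in the definition of $Z$ gives $Ze_1=e_1$. That definition also gives
\[
(xI-H-E)Z\Phi=\nu_{n-1}\det(xI-H-E)\,e_1 .
\]
Adding $\chi^{-1}e_1c^TZ\Phi$ and using \eqref{eq:affine}, we get $(xI-C-E)Z\Phi=\chi^{-1}(\RR_Ep)e_1$. From this we subtract $Z(xI-C)\Phi=\chi^{-1}p\,e_1$. Writing $\RR_Ep-p=d^T\Phi$, and using the linear independence of the entries of $\Phi$, we obtain
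\[
ZC-CZ-EZ=\chi^{-1}e_1d^T .
\]
Multiply by $\nu_n\adj(xI-C)$ and take traces. The commutator contributes nothing, because the adjugate commutes with $C$. By \eqref{eq:L} and \eqref{eq:basic}, what remains is $-\LL_{EZ}\,p=d^T\Phi$. This proves the first claim.

Applying it to $b^T\Phi$ gives $\norm{Z^Tb}\le(1+\kappa_H\norm{E}\norm{Z})\norm{b}$ for all $b$. Hence $\norm{Z}\le1+\kappa_H\norm{E}\norm{Z}$, and the second claim follows.
\end{proof}

\begin{theorem}\label{thm:exact}
In the setting \eqref{eq:model}, assume that $\tau:=\kappa_H\epsilon_H+2\kappa_1\epsilon_1<1$. Then
\begin{equation}\label{eq:exact}
\norm{\delta p}\le\frac{\kappa_H\norm{p}\epsilon_H+\kappa_1\norm{c}\epsilon_1+\epsilon_c}{1-\tau}.
\end{equation}
Moreover, with $\hat c=(I+G(\delta e_1))^T(c+\delta c)$ and $\hat p=\phi_n+\hat c^T\Phi$, there is a matrix $W$ such that
\begin{equation}\label{eq:repr}
\delta p=\delta c^T\Phi+(c+\delta c)^TG(\delta e_1)\Phi-\LL_W\hat p,\qquad\norm{W}\le\frac{\epsilon_H}{1-\tau}.
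\end{equation}
\end{theorem}

\begin{proof}
Put $\eta=\kappa_1\epsilon_1<1/2$ and $\sigma=(1-\eta)/(1+\eta)\ge1-2\eta$. The matrix $X=I+G(\delta e_1)$ commutes with $H$, maps $e_1$ to $e_1+\delta e_1$, and has condition number at most $1/\sigma$. Consequently
\[
X^{-1}(C+\delta C)X=H-\chi^{-1}e_1\hat c^T+E,\qquad E=X^{-1}\delta H\,X,\qquad\norm{E}\le\epsilon_H/\sigma ,
\]
and so $p+\delta p=\RR_E\hat p$. Since $\sigma-\kappa_H\epsilon_H\ge1-\tau>0$, Lemma~\ref{lem:fixed} gives $\delta p=\hat p-p-\LL_W\hat p$, where
\[
W=EZ_E,\qquad\norm{W}\le\frac{\epsilon_H}{\sigma-\kappa_H\epsilon_H}.
\]
This proves \eqref{eq:repr}. Next, $\norm{\hat p-p}\le\Delta:=\eta\norm{c}+(1+\eta)\epsilon_c$. Hence
\[
\norm{\delta p}\le\Delta+\kappa_H\norm{W}(\norm{p}+\Delta)\le\frac{\sigma\Delta+\kappa_H\norm{p}\epsilon_H}{\sigma-\kappa_H\epsilon_H}.
\]
As $\sigma\Delta\le\eta\norm{c}+\epsilon_c$, we obtain \eqref{eq:exact}.
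\end{proof}

The three coefficients in the numerator of \eqref{eq:exact} are optimal.

\begin{proposition}\label{prop:opt}
Let only one of $\delta H$, $\delta e_1$, $\delta c$ be nonzero, and take suprema over all monic $p$ and all perturbations allowed by \eqref{eq:model}. In the first case
\[
\sup\frac{\norm{\delta p}}{\norm{p}}\ge\kappa_H\epsilon_H,\qquad\sup\frac{\norm{\delta p}_\infty}{\norm{p}}\ge\kappa_H^\infty\epsilon_H .
\]
In the second case $\sup_{c\ne0}\norm{\delta p}/\norm{c}=\kappa_1\epsilon_1$. In the third case $\delta p=\delta c^T\Phi$.
\end{proposition}

\begin{proof}
Let $\norm{E}\le1$. The map $t\mapsto\RR_{tE}p-p$ is a polynomial in $t$ whose derivative at $0$ is $-\LL_Ep$. By Cauchy's estimate, in either norm, there is $t$ with $|t|=\epsilon_H$ for which $\RR_{tE}p-p$ is at least as large as $\epsilon_H\LL_Ep$. The multiples of monic polynomials are dense in $\PP_n$, so the first claim follows. In the second case, the rank one update formula and \eqref{eq:G} give $\delta p=c^TG(\delta e_1)\Phi$. The third case follows from \eqref{eq:basic}.
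\end{proof}

\begin{remark}
One may rescale $p+\delta p$ without changing its roots, but this gains at most a constant factor in the Euclidean norm. To first order, rescaling replaces $\norm{\LL_Ep}$ by the distance from $\LL_Ep$ to the line $\C p$. The supremum $\gamma$ of this distance divided by $\norm{p}$ is the maximum of $|\br{\LL_Eq_1,q_2}|$ over orthonormal pairs of coefficient vectors. The range of $\LL_E$ is orthogonal to $\phi_n$, so $\norm{\LL_E\phi_n}\le\gamma$. For a unit $q\in\PP_{n-1}$, averaging over the two orderings of the pair $(q\pm\phi_n)/\sqrt2$ gives $|\br{\LL_Eq,q}|\le2\gamma$, whence $\norm{\LL_Eq}\le\sqrt5\,\gamma$. Thus $\gamma\ge\norm{\LL_E}/\sqrt6$.
\end{remark}

\section{Orthogonal polynomials in the complex plane}\label{sec:plane}
We now compute $\kappa_H$ for orthonormal bases. Define the measure $d\lambda=\norm{\Phi}^2d\mu$, which has total mass $n$, and its truncated potential
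\[
\Pot=\sup_{z\in\C}\int\min\Bigl\{\MM,\frac1{|y-z|}\Bigr\}\,d\lambda(y).
\]

\begin{theorem}\label{thm:plane}
Let the basis be orthonormal with respect to a measure $\mu$ as in Section~\ref{sec:ortho}. Then
\[
\kappa_H\ge\MM,\qquad|\kappa_H-\Pot|\le230\,\MM,\qquad\Pot\le(1+7\log n)\,\MM .
\]
In particular, $(\MM+\Pot)/232\le\kappa_H\le230(\MM+\Pot)$ and $\kappa_H\le(231+7\log n)\MM$.
\end{theorem}

We have not tried to optimize the constants. The proof is postponed to Section~\ref{sec:proofplane}. We first show by an example that the logarithm cannot be removed.

\subsection{Companion matrix}
\begin{corollary}\label{cor:companion}
For the monomial basis, $\kappa_H=\pi^{-1}n\log n+O(n)$.
\end{corollary}

\begin{proof}
The monomials are orthonormal for normalized arc length $\mu$ on the unit circle, with $\MM=n$ and $\lambda=n\mu$. By rotational symmetry we may take $z\ge0$ in the definition of $\Pot$. Then $|z-e^{\ii\theta}|\ge|\sin\theta|$ for $|\theta|\le\pi/2$, and $|z-e^{\ii\theta}|\ge1$ for $\pi/2\le|\theta|\le\pi$. On the other hand, $|1-e^{\ii\theta}|\le|\theta|$. Therefore
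\[
\frac n\pi\int_0^\pi\min\Bigl\{n,\frac1\theta\Bigr\}d\theta\le\Pot\le\frac n2+\frac n\pi\int_0^{\pi/2}\min\Bigl\{n,\frac1{\sin\theta}\Bigr\}d\theta .
\]
Both sides are $\pi^{-1}n\log n+O(n)$, and Theorem~\ref{thm:plane} applies.
\end{proof}

Here $H$ is the downshift matrix. Fast algorithms make it unitary by moving a corner entry between the two addends of $C$. When $\delta e_1=0$, both splittings describe the same perturbed matrices, so the corollary covers that setting too.

\subsection{Proof of Theorem~\ref{thm:plane}}\label{sec:proofplane}
We already know that $\kappa_H\ge\MM$. Suppose that $\mu$ is transported by a map $x\mapsto sx+z$ with $s>0$. Then $\MM$ and $\Pot$ are divided by $s$, and by \eqref{eq:bezout} so is $\kappa_H$. We may therefore assume, throughout this subsection, that
\[
\MM=1 .
\]
The first step is to show that $\lambda$ cannot concentrate. Let $\mathbb D(z,\rho)$ be the closed disc with center $z$ and radius $\rho$.

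\begin{lemma}\label{lem:growth}
For all $z\in\C$ and $\rho\ge1$ we have $\lambda(\mathbb D(z,\rho))\le7\rho$. Consequently,
\begin{equation}\label{eq:moments}
\int\min\{1,|y-z|^{-1}\}\,d\lambda(y)\le1+7\log n,\qquad\int\min\{1,|y-z|^{-3}\}\,d\lambda(y)\le\frac{21}2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $m=\lceil4\rho+1\rceil\le6\rho$, and let $\Pi$ be the orthogonal projector onto the span of the vectors $D^j\Phi(z)$, $0\le j<m$. For $y\in\mathbb D:=\mathbb D(z,\rho)$, \eqref{eq:D} gives $\norm{\Phi(z)}\le e^\rho\norm{\Phi(y)}$ and
\[
\norm{(I-\Pi)\Phi(y)}\le\sum_{j\ge m}\frac{\rho^j}{j!}\norm{\Phi(z)}\le e^{e\rho-m}\norm{\Phi(z)}\le e^{-1}\norm{\Phi(y)} .
\]
Since $\int\norm{\Pi\Phi}^2d\mu=\tr\Pi\le m$, we get $\lambda(\mathbb D)\le m+e^{-2}\lambda(\mathbb D)$. The first claim follows because $6/(1-e^{-2})<7$. For \eqref{eq:moments}, use
\[
\int\min\{1,|y-z|^{-k}\}\,d\lambda(y)=\int_1^\infty k\rho^{-k-1}\lambda(\mathbb D(z,\rho))\,d\rho
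\]
together with $\lambda(\mathbb D(z,\rho))\le\min\{7\rho,n\}$.
\end{proof}

This proves the bound on $\Pot$ in the theorem. Next we show that $\LL_E$ is a multiplication operator up to a bounded remainder. Let $F$ and $\psi$ be as in the second part of Lemma~\ref{lem:fourier}, so that $|F|\le3$. Define
\[
m_E(x)=\int F(x-y)\,\Phi(y)^*E\Phi(y)\,d\mu(y).
\]

\begin{lemma}\label{lem:mult}
Let $\norm{E}\le1$ and $q\in\PP_n$. Then $\norm{\LL_Eq-m_Eq}_{L^2(\mu)}\le182\norm{q}$. If $q\in\PP_{n-1}$, then also
\[
|(\LL_Eq)(x)-m_E(x)q(x)|\le182\norm{q}\,\norm{\Phi(x)}\qquad\text{for all }x\in\C .
\]
\end{lemma}

\begin{proof}
Write $\zeta=x-y$, and let $N(x,y)$ be the integrand in \eqref{eq:bezout}. Splitting $N=\zeta F(\zeta)N+(1-\zeta F(\zeta))N$ gives $\LL_Eq=m_Eq-U+V$, where
\[
U(x)=\int F(\zeta)\,q(y)\,\Phi(y)^*E\Phi(x)\,d\mu(y),\qquad V(x)=\int_{|\zeta|<1}(1-\zeta F(\zeta))\,N(x,y)\,d\mu(y).
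\]
We estimate the two remainders in turn.

By Fubini's theorem,
\[
U(x)=\int e^{\ii\re(\bar\xi x)}\,b_\xi^TE\Phi(x)\,\psi(\xi)\,dA(\xi),\qquad b_\xi=\int e^{-\ii\re(\bar\xi y)}q(y)\overline{\Phi(y)}\,d\mu(y).
\]
Bessel's inequality gives $\norm{b_\xi}\le\norm{q}$. Thus the polynomial $b_\xi^TE\Phi$ has norm at most $\norm{q}$, and we conclude that $\norm{U}_{L^2(\mu)}\le3\norm{q}$ and $|U(x)|\le3\norm{q}\norm{\Phi(x)}$.

For $V$, we expand $q(y)$ about $x$ and $\Phi(x)$ about $y$. The terms of order zero cancel, and we are left with
\[
N(x,y)=-\sum_{j+k\ge1}\frac{(-1)^j\zeta^{j+k-1}}{j!\,k!}\,q^{(j)}(x)\,\Phi(y)^*ED^k\Phi(y).
\]
For $|\zeta|<1$ we have $|1-\zeta F(\zeta)|\le4$. Moreover $\lambda(\mathbb D(x,1))\le7$, so
\[
|V(x)|\le28\sum_{j+k\ge1}\frac{|q^{(j)}(x)|}{j!\,k!}.
\]
Now $\norm{q^{(j)}}\le\norm{q}$ and $28(e^2-1)<179$, so $\norm{V}_{L^2(\mu)}\le179\norm{q}$. If $q\in\PP_{n-1}$, then $|q^{(j)}(x)|\le\norm{q}\norm{\Phi(x)}$, which gives the pointwise bound.
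\end{proof}

For the lower bound we must choose $E$ so that there is little cancellation in $m_E$. This requires a localization property of the measure
\[
d\Lambda(x,y)=|\Phi(y)^*\Phi(x)|^2\,d\mu(x)\,d\mu(y).
\]
Note that $\Lambda$ is symmetric and that both of its marginals equal $\lambda$. We write $\br{x}=\sqrt{1+|x|^2}$.

\begin{lemma}\label{lem:local}
We have $\displaystyle\iint\frac{|x-y|^2}{\br{x}\br{y}(\br{x}+\br{y})}\,d\Lambda\le1$.
\end{lemma}

\begin{proof}
Fix $\rho>0$, and put
\[
\Psi(x)=\frac1{\sqrt{\rho^2+|x|^2}}\begin{bmatrix}\rho\,\Phi(x)\\x\,\Phi(x)\end{bmatrix},\qquad Q=\int\Psi\Psi^*d\mu .
\]
The matrix $Q$ is positive semidefinite with trace $n$. The entries of $\Psi$ span a space of functions of dimension $n+1$, so $Q$ has rank at most $n+1$. Hence $\tr Q^2\ge n^2/(n+1)>n-1$. On the other hand,
\[
\tr Q^2=\iint\frac{|\rho^2+x\bar y|^2}{(\rho^2+|x|^2)(\rho^2+|y|^2)}\,d\Lambda
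=n-\iint\frac{\rho^2|x-y|^2}{(\rho^2+|x|^2)(\rho^2+|y|^2)}\,d\Lambda .
\]
So the last integral is at most $1$. Taking $\rho^2=1+t^2$, we obtain
\[
\iint\frac{|x-y|^2}{(t^2+\br{x}^2)(t^2+\br{y}^2)}\,d\Lambda\le\frac1{1+t^2}.
\]
Now integrate over $t>0$, using $\int_0^\infty\frac{dt}{(t^2+a^2)(t^2+b^2)}=\frac{\pi}{2ab(a+b)}$ for $a,b>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
It remains to show that $|\kappa_H-\Pot|\le230$.

\emph{Upper bound.} Let $\norm{E}\le1$. The function $|F(\zeta)|$ exceeds $\min\{1,|\zeta|^{-1}\}$ only in the unit disc, and there by at most $2$. Hence $|m_E|\le\Pot+14$ by Lemma~\ref{lem:growth}. Lemma~\ref{lem:mult} then gives $\kappa_H\le\Pot+196$.

\emph{Lower bound.} Since translations are allowed, it suffices to prove that
\begin{equation}\label{eq:goal}
\int\min\{1,|y|^{-1}\}\,d\lambda(y)\le\kappa_H+230 .
\end{equation}
The polynomial $q(x)=\Phi(0)^*\Phi(x)/\norm{\Phi(0)}$ lies in $\PP_{n-1}$ and satisfies $\norm{q}=1$ and $q(0)=\norm{\Phi(0)}>0$. For $\norm{E}\le1$ we have $\LL_Eq\in\PP_{n-1}$, so $|(\LL_Eq)(0)|\le\kappa_H\norm{\Phi(0)}$. The pointwise part of Lemma~\ref{lem:mult} yields
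\begin{equation}\label{eq:m0}
|m_E(0)|\le\kappa_H+182 .
\end{equation}
We apply this with
\[
E=\int h\,\Phi\Phi^*d\mu,\qquad h(y)=\frac y{\br{y}} .
\]
Since $|h|\le1$, the Cauchy--Schwarz inequality gives $\norm{E}\le1$. Put $g(y)=\bar y/\br{y}^2$ and
\[
J=\int g(y)\,\Phi(y)^*E\Phi(y)\,d\mu(y)=\iint g(y)h(x)\,d\Lambda .
\]
We link $m_E(0)$ to the left side of \eqref{eq:goal} by three comparisons.

First, $|F(-y)+g(y)|$ is at most $|y|^{-3}$ for $|y|\ge1$, and at most $7/2$ for $|y|<1$. By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:c1}
|m_E(0)+J|\le\tfrac{21}2+\tfrac52\cdot7=28 .
\end{equation}

Second, the symmetry of $\Lambda$ gives
\[
\int gh\,d\lambda-J=\frac12\iint(g(x)-g(y))(h(x)-h(y))\,d\Lambda .
\]
The two factors satisfy
\[
|g(x)-g(y)|=\frac{|(x-y)-xy(\bar x-\bar y)|}{\br{x}^2\br{y}^2}\le\frac{|x-y|}{\br{x}\br{y}},\qquad
|h(x)-h(y)|\le\frac{2|x-y|}{\br{x}+\br{y}} .
\]
The first estimate uses $1+|x||y|\le\br{x}\br{y}$. The second follows from the Dunkl--Williams inequality \cite{dw}, which states that $\norm[\big]{a/\norm{a}-b/\norm{b}}\le2\norm{a-b}/(\norm{a}+\norm{b})$ for nonzero vectors in a Euclidean space; take $a=(1,x)$ and $b=(1,y)$ in $\R\times\C$. By Lemma~\ref{lem:local},
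\begin{equation}\label{eq:c2}
\Bigl|\int gh\,d\lambda-J\Bigr|\le1 .
\end{equation}

Third, we have
\[
g(y)h(y)=\frac{|y|^2}{\br{y}^3}\ge\min\{1,|y|^{-1}\}-\tfrac32\min\{1,|y|^{-3}\}.
\]
This is trivial for $|y|<1$, and follows from $(1+t)^{-3/2}\ge1-3t/2$ for $|y|\ge1$. Combining it with \eqref{eq:moments}, \eqref{eq:c2}, \eqref{eq:c1}, and \eqref{eq:m0}, we find
\[
\int\min\{1,|y|^{-1}\}\,d\lambda\le\tfrac{63}4+1+28+\kappa_H+182<\kappa_H+230 .
\]
This is \eqref{eq:goal}.
\end{proof}

\section{Orthogonal polynomials on a real interval}\label{sec:real}
Assume now that $\mu$ is supported on $\R$. Gauss quadrature then leads to much smaller constants, and to bounds on individual coefficients.

Let $r_1>\dots>r_n$ be the zeros of $\phi_n$, and let $w_i=\norm{\Phi(r_i)}^{-2}$ be the Gauss weights. The real vectors $u_i=\sqrt{w_i}\,\Phi(r_i)$ form an orthonormal basis of eigenvectors of $H$. If $q=q_n\phi_n+b^T\Phi$, then $\sqrt{w_i}\,q(r_i)=u_i^Tb$. Put
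\[
S_i=\sum_{k\ne i}\frac1{|r_i-r_k|},\qquad S=\max_iS_i .
\]

\begin{lemma}\label{lem:nodal}
Let $q\in\PP_n$, $v_i=\sqrt{w_i}\,q(r_i)$, and $\hat E_{ki}=u_k^TEu_i$. The coefficient vector of $\LL_Eq$ with respect to $\Phi$ is $\sum_it_iu_i$, where
\begin{equation}\label{eq:nodal}
t_i=v_i\sum_{k\ne i}\frac{\hat E_{kk}}{r_i-r_k}-\sum_{k\ne i}\frac{\hat E_{ki}v_k}{r_i-r_k}+\hat E_{ii}\sqrt{w_i}\,q'(r_i)-v_i\,u_i^TEDu_i .
\end{equation}
\end{lemma}

\begin{proof}
We have $t_i=\sqrt{w_i}\,(\LL_Eq)(r_i)$. For real $y$, the integrand in \eqref{eq:bezout} is a polynomial in $y$ of degree at most $2n-2$, so the Gauss rule is exact. With $x=r_i$, the nodes $y=r_k$, $k\ne i$, give the two sums. At $y=x$ the quotient equals $q'(x)\Phi(x)-q(x)D\Phi(x)$, which gives the last two terms.
\end{proof}

\begin{theorem}\label{thm:real}
If $\mu$ is as in Section~\ref{sec:ortho} and is supported on $\R$, then
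\[
\max\{\MM,S\}\le\kappa_H\le S+3\MM,\qquad\kappa_1=\max_i\frac1{|e_1^Tu_i|}.
\]
Moreover, $r_i-r_{i+1}\ge\pi/(2\MM)$ for $1\le i<n$.
\end{theorem}

\begin{proof}
For real $x$, the curve $\Phi(x)/\norm{\Phi(x)}$ on the unit sphere has speed at most $\norm{\Phi'(x)}/\norm{\Phi(x)}\le\MM$. Its values at $r_i$ and $r_{i+1}$ are orthogonal, so their spherical distance is $\pi/2$. Hence $\Delta:=\min_i(r_i-r_{i+1})\ge\pi/(2\MM)$.

Let $\norm{E}\le1$ and $\norm{q}\le1$, so that $\norm{\hat E}\le1$ and $\norm{v}\le1$. We bound the Euclidean norms of the four vectors in \eqref{eq:nodal}. The first is at most $S$, the third at most $\norm{q'}\le\MM$, and the fourth at most $\norm{D}\le\MM$.

The second vector is $-Y^Tv$, where $Y_{ki}=\hat E_{ki}/(r_i-r_k)$ for $k\ne i$ and $Y_{ii}=0$. Take $\psi$ as in the first part of Lemma~\ref{lem:fourier}. Replacing $\psi$ by its odd part preserves the condition on its transform and does not increase its norm, so we may assume that $\int\psi=0$. With $\Theta=\diag(r_1,\dots,r_n)/\Delta$, comparison of entries shows that
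\[
Y=\frac1\Delta\int e^{-\ii\xi\Theta}\hat E\,e^{\ii\xi\Theta}\,\psi(\xi)\,d\xi .
\]
Taking the infimum over $\psi$ gives $\norm{Y}\le\pi/(2\Delta)\le\MM$. Thus $\kappa_H\le S+3\MM$.

For the lower bound, fix $i$ and choose $q=u_i^T\Phi$ and $E=\sum_{k\ne i}\sign(r_i-r_k)\,u_ku_k^T$. Then $v=e_i$ and $u_i^TE=0$, and \eqref{eq:nodal} gives $t_i=S_i$. Hence $\kappa_H\ge S$, and we already know that $\kappa_H\ge\MM$.

Finally, the formula for $\kappa_1$ follows from
\begin{equation}\label{eq:Greal}
G(f)=\sum_{i=1}^n\frac{u_i^Tf}{u_i^Te_1}\,u_iu_i^T .
\end{equation}
\end{proof}

The lower bounds on $\kappa_H$ use real symmetric matrices $E$ and real polynomials. To first order, they therefore apply also to algorithms whose error on $H$ is symmetric.

For measures on $[-1,1]$ we write $r_i=\cos\theta_i$, with $0<\theta_1<\dots<\theta_n<\pi$. The next lemma is the basis of our explicit bounds. Its proof is in Section~\ref{sec:prooflem}.

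\begin{lemma}\label{lem:interval}
Let $\mu$ be supported in $[-1,1]$, and suppose that $a,B>0$ satisfy
\begin{gather}
\theta_1\ge\frac{a\pi}{2n},\qquad\pi-\theta_n\ge\frac{a\pi}{2n},\qquad\theta_{i+1}-\theta_i\ge\frac{a\pi}n\quad(1\le i<n),\label{eq:spacing}\\
\int(1-x^2)|q'|^2\,d\mu\le B^2n^2\norm{q}^2\qquad(q\in\PP_n).\label{eq:bernstein}
\end{gather}
Put $\omega=\max_i\norm{u_i}_\infty$. For $\norm{E}\le1$ and $q=q_n\phi_n+b^T\Phi$,
\[
\max\bigl\{\norm{\LL_Eq},\ \omega^{-1}\norm{\LL_Eq}_\infty\bigr\}\le n^2\left[\frac{\sqrt{B^2+1}}a\,|q_n|+\Bigl(\frac{10}{3a^2}+\frac{2B}a\Bigr)\norm{b}\right].
\]
\end{lemma}

\subsection{Chebyshev polynomials}
For $d\mu=\frac2\pi(1-x^2)^{-1/2}dx$ the orthonormal polynomials are $\phi_0=T_0/\sqrt2$ and $\phi_j=T_j$, $j\ge1$. If $p=\sum_{j=0}^np_jT_j$ with $p_n=1$, then $c=[p_{n-1},\dots,p_1,\sqrt2\,p_0]^T$ and $\chi=2$. The matrix $C$ is the scaled colleague matrix to which \eqref{eq:old} refers.

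\begin{corollary}\label{cor:cheb}
For the Chebyshev basis,
\[
\frac{n^2}{2\pi}\le\kappa_H\le6n^2,\qquad\kappa_1=\frac{\sqrt{n/2}}{\sin(\pi/(2n))}\le n^{3/2}.
\]
In the setting \eqref{eq:model}, assume that $\tau_0:=6n^2\epsilon_H+2n^{3/2}\epsilon_1<1$, and write $\delta p=\sum_j\delta p_jT_j$. Then
\begin{align*}
\norm{\delta p}&\le\frac{6n^2\norm{p}\epsilon_H+n^{3/2}\norm{c}\epsilon_1+\epsilon_c}{1-\tau_0},\\
\max_j|\delta p_j|&\le\frac{(2+8\norm{c+\delta c})\,n^{3/2}\epsilon_H}{(1-\tau_0)^2}+n\norm{c+\delta c}\,\epsilon_1+\epsilon_c .
\end{align*}
None of the powers of $n$ multiplying $\epsilon_H$, $\epsilon_1$, $\epsilon_c$ in these two bounds can be lowered.
\end{corollary}

\begin{proof}
Here $\theta_i=(2i-1)\pi/(2n)$ and $w_i=2/n$, so \eqref{eq:spacing} holds with $a=1$, and $\omega\le\sqrt{2/n}$. Since $\sin\theta\;T_j'(\cos\theta)=j\sin j\theta$, \eqref{eq:bernstein} holds with $B=1$. For $\norm{E}\le1$, Lemma~\ref{lem:interval} gives
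\begin{equation}\label{eq:chebL}
\norm{\LL_Eq}\le n^2\bigl(\sqrt2\,|q_n|+\tfrac{16}3\norm{b}\bigr)\le6n^2\norm{q},\qquad
\norm{\LL_Eq}_\infty\le n^{3/2}\bigl(2|q_n|+8\norm{b}\bigr).
\end{equation}
Next, $r_1-r_2=2\sin\frac\pi n\sin\frac\pi{2n}\le\pi^2/n^2$, so Theorem~\ref{thm:real} gives $\kappa_H\ge\MM\ge n^2/(2\pi)$. Also
\[
|e_1^Tu_i|=\sqrt{2/n}\,|T_{n-1}(r_i)|=\sqrt{2/n}\,\sin\theta_i,\qquad\sin\theta_i\ge\sin\theta_1\ge1/n .
\]
This gives the value of $\kappa_1$ and shows that $\tau\le\tau_0$. The bound on $\norm{\delta p}$ is now \eqref{eq:exact}.

For the second bound, note that $|\delta p_j|\le\norm{\delta p}_\infty$, and use \eqref{eq:repr}. Its first term contributes at most $\epsilon_c$. For its second term, \eqref{eq:Greal} gives
\[
\norm{G(f)^Tb}_\infty\le\sum_i\frac{|u_i^Tf|\,|u_i^Tb|}{\sin\theta_i}\le n\norm{f}\norm{b}.
\]
For its third term, apply \eqref{eq:chebL} together with $\norm{W}\le\epsilon_H/(1-\tau_0)$ and
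\[
\norm{\hat c}\le(1+\kappa_1\epsilon_1)\norm{c+\delta c}\le\norm{c+\delta c}/(1-\tau_0).
\]

Optimality follows from Proposition~\ref{prop:opt}, from the lower bounds $\kappa_H\ge n^2/(2\pi)$ and $\kappa_1\ge\sqrt2\,n^{3/2}/\pi$, and from $\max_j|\delta p_j|\ge\norm{\delta p}/\sqrt{2n}$.
\end{proof}

The first order part of the second bound is \eqref{eq:new}. The corollary may replace \eqref{eq:old} in the stability analysis of \cite{sr}.

\subsection{Proof of Lemma~\ref{lem:interval}}\label{sec:prooflem}
We compare the $\theta_i$ with the Chebyshev angles $\vartheta_i=(2i-1)\pi/(2n)$. Summing the inequalities in \eqref{eq:spacing} gives $a\le1$ and
\[
a\vartheta_i\le\theta_i\le\pi-a(\pi-\vartheta_i).
\]
If $t\in[0,\pi]$ and $at\le s\le\pi-a(\pi-t)$, then $\sin s\ge a\sin t$ by concavity of the sine. In particular $\sin\theta_i\ge a\sin\vartheta_i$. The identity $\sum_i\csc^2\vartheta_i=n^2$ then yields
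\begin{equation}\label{eq:csc}
\sum_{i=1}^n\csc^2\theta_i\le\frac{n^2}{a^2}.
\end{equation}
The same observation applies to the average of two angles. Using also $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we get, for $1\le d<n$ and $1\le i\le n-d$,
\[
r_i-r_{i+d}=2\sin\frac{\theta_{i+d}-\theta_i}2\,\sin\frac{\theta_{i+d}+\theta_i}2\ge\frac{2a^2d}n\,\sin\frac{(2i+d-1)\pi}{2n}.
\]
For fixed $d$, the angles on the right are the midpoints of the intervals of length $\pi/n$ that partition $[\frac{d\pi}{2n},\pi-\frac{d\pi}{2n}]$. The function $\csc^2$ is convex, so the midpoint rule underestimates its integral. Hence
\[
\sum_{i=1}^{n-d}\frac1{(r_i-r_{i+d})^2}\le\frac{n^2}{4a^4d^2}\cdot\frac{2n}\pi\cot\frac{d\pi}{2n}\le\frac{n^4}{\pi^2a^4d^3}.
\]
The triangle inequality in $\R^n$ and $\sum_{d\ge1}d^{-3/2}<2.613$ now give
\begin{equation}\label{eq:Ssum}
\Bigl(\sum_{i=1}^nS_i^2\Bigr)^{1/2}\le\frac{2n^2}{\pi a^2}\sum_{d\ge1}d^{-3/2}\le\frac{5n^2}{3a^2}.
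\end{equation}

We also need a discrete form of \eqref{eq:bernstein}. Define the seminorm
\[
[q]=\Bigl(\sum_iw_i\sin^2\theta_i\,|q'(r_i)|^2\Bigr)^{1/2}.
\]
For $q\in\PP_{n-1}$, exactness of the Gauss rule gives $[q]\le Bn\norm{q}$. The polynomial $(1-x^2)(\phi_n')^2+n^2\phi_n^2$ has degree less than $2n$, so the rule is exact for it too. This gives $[\phi_n]^2\le(B^2+1)n^2$. Thus, for $q=q_n\phi_n+b^T\Phi$,
\begin{equation}\label{eq:disc}
[q]\le n\bigl(\sqrt{B^2+1}\,|q_n|+B\norm{b}\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:Du}
\norm{Du_i}=\max_{\norm{b}=1}\sqrt{w_i}\,|b^T\Phi'(r_i)|\le Bn\csc\theta_i .
\end{equation}

We can now bound $\sum_i|t_i|$, by summing over $i$ the moduli of the four terms in \eqref{eq:nodal}. Recall that $\norm{v}=\norm{b}$ and $|\hat E_{ki}|\le1$.
\begin{itemize}
\item The first term contributes at most $\sum_i|v_i|S_i$, and so does the second after the sums are exchanged. By \eqref{eq:Ssum}, together they give at most $10n^2\norm{b}/(3a^2)$.
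\item The third contributes at most $(n/a)[q]$, by \eqref{eq:csc} and the Cauchy--Schwarz inequality. We bound $[q]$ by \eqref{eq:disc}.
\item The fourth contributes at most $Bn^2\norm{b}/a$, by \eqref{eq:Du} and \eqref{eq:csc}.
\end{itemize}
The total is the right side of the inequality in the lemma. By Lemma~\ref{lem:nodal}, $\norm{\LL_Eq}\le\sum_i|t_i|$ and $\norm{\LL_Eq}_\infty\le\omega\sum_i|t_i|$, which completes the proof. \qed

\subsection{Doubling weights and Jacobi polynomials}
Let $w\ge0$ be integrable on $[-1,1]$, not almost everywhere zero, and extended by zero to $\R$. It is called \emph{doubling} if $\int_{2I}w\le L\int_Iw$ for some $L$ and all intervals $I\subset[-1,1]$, where $2I$ is $I$ enlarged twice about its center. The Jacobi weights $(1-x)^\alpha(1+x)^\beta$ with $\alpha,\beta>-1$ are doubling.

For $d\mu=w\,dx$ with $w$ doubling, Mastroianni and Totik proved that there are constants $a,A,B>0$, independent of $n$, with the following two properties. The Bernstein inequality \eqref{eq:bernstein} holds \cite[Theorem 7.3]{mt00}. With $\theta_0=0$ and $\theta_{n+1}=\pi$, the zeros satisfy \cite{mt10}
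\begin{equation}\label{eq:mt}
\frac{a\pi}n\le\theta_{i+1}-\theta_i\le\frac An\qquad(0\le i\le n).
\end{equation}
Below, $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with positive constants depending only on $w$.

\begin{corollary}\label{cor:doubling}
For the orthonormal polynomials of a doubling weight on $[-1,1]$, we have $\kappa_H\asymp n^2$. There is a constant $K$, depending only on the weight, such that $Kn^2(\epsilon_H+2\epsilon_1)\le1/2$ implies
\[
\norm{\delta p}\le2Kn^2(\epsilon_H+\epsilon_1)\norm{p}+2\epsilon_c .
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:interval} gives $\kappa_H\le Kn^2$ for some such $K$. By \eqref{eq:mt}, $r_1-r_2\le\theta_2^2/2\le2A^2/n^2$, so Theorem~\ref{thm:real} gives $\kappa_H\ge S\ge n^2/(2A^2)$. Finally, $\chi^{-1}=\int x\phi_{n-1}\phi_n\,d\mu\le1$, so $\kappa_1\le\kappa_H$ by \eqref{eq:G}. Thus $\tau\le1/2$, and Theorem~\ref{thm:exact} applies.
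\end{proof}

For Jacobi weights we can also determine the amplification in the maximum norm, which is the norm used in \cite[Theorem 5.1]{nrv}.

\begin{corollary}\label{cor:jacobi}
For the orthonormal Jacobi polynomials with fixed $\alpha,\beta>-1$,
\[
\kappa_H^\infty\asymp n^s,\qquad s=\max\{3/2,\ 1-\alpha,\ 1-\beta\}.
\]
Under the smallness condition of Corollary~\ref{cor:doubling},
\[
\norm{\delta p}_\infty\le3\kappa_H^\infty(\epsilon_H+\epsilon_1)(\norm{p}+\epsilon_c)+\epsilon_c .
\]
\end{corollary}

\begin{proof}
We use the classical estimates \cite[Theorem 7.32.2 and Section 15.3]{szego}
\[
|\phi_j(\cos\theta)|\lesssim\Bigl(\theta+\frac1{j+1}\Bigr)^{-\alpha-1/2}\quad(0\le\theta\le\pi/2),\qquad
w_i\asymp\frac{\theta_i^{2\alpha+1}}n\quad(\theta_i\le\pi/2).
\]
For $\theta_i\le\pi/2$ they give
\[
\sqrt{w_i}\,|\phi_j(r_i)|\lesssim n^{-1/2}\Bigl(\frac{\theta_i}{\theta_i+1/(j+1)}\Bigr)^{\alpha+1/2}.
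\]
By \eqref{eq:mt}, the ratio in parentheses lies between a constant multiple of $1/n$ and $1$. So the right side is $\lesssim\max\{n^{-1/2},n^{-1-\alpha}\}$. The remaining nodes are handled by $x\mapsto-x$, which exchanges $\alpha$ and $\beta$. Hence $\omega\lesssim n^{s-2}$, and Lemma~\ref{lem:interval} gives $\kappa_H^\infty\lesssim n^s$.

Conversely, $\kappa_H^\infty\ge n^{-1/2}\kappa_H\gtrsim n^{3/2}$. Now take $q=u_1^T\Phi$ and $E=u_2u_2^T$ in \eqref{eq:nodal}. This gives
\[
t_1=\frac1{r_1-r_2},\qquad t_2=\sqrt{w_2}\,q'(r_2),\qquad t_i=0\quad(i>2).
\]
The zeros of $q$ are $r_2,\dots,r_n$, and $q(r_1)>0$, so $t_2>0$. The coefficient of $\phi_0$ in $\LL_Eq$ is therefore
\[
\phi_0\bigl(\sqrt{w_1}\,t_1+\sqrt{w_2}\,t_2\bigr)\ge\frac{\phi_0\sqrt{w_1}}{r_1-r_2}\gtrsim n^{1-\alpha}.
\]
By symmetry we also have $\kappa_H^\infty\gtrsim n^{1-\beta}$.

The bound on $\norm{\delta p}_\infty$ follows from \eqref{eq:repr}. By \eqref{eq:G} and $\chi\ge1$, the second term there contributes at most $\kappa_H^\infty\epsilon_1\norm{c+\delta c}$. For the third, use $\norm{W}\le2\epsilon_H$ and $\norm{\hat p}\le\frac32(\norm{p}+\epsilon_c)$.
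\end{proof}

We close with the conjecture of \cite[Section 5.3]{nrv}. It states that, for Jacobi weights, the sum $\sum_k|\xi-r_k|^{-1}$ is $O(n^2)$ at the interpolation nodes used there. These nodes are $\pm1$ and the zeros of $P_{n-1}^{(\alpha+1,\beta+1)}$, that is, the zeros of $(1-x^2)\phi_n'$.

\begin{corollary}
For a doubling weight on $[-1,1]$, every zero $\xi$ of $(1-x^2)\phi_n'(x)$ satisfies $\sum_k|\xi-r_k|^{-1}\lesssim n^2$.
\end{corollary}

\begin{proof}
By \eqref{eq:Ssum}, $S\lesssim n^2$. At $\xi=1$ the sum is at most $(1-r_1)^{-1}+S_1$, which is $\lesssim n^2$ by \eqref{eq:mt}. The case $\xi=-1$ is symmetric.

Let $\phi_n'(\xi)=0$, with $r_{i+1}<\xi<r_i$. Since $\sum_k(\xi-r_k)^{-1}=0$, the zeros on the two sides of $\xi$ contribute equally to the sum. If $r_i-\xi\ge(r_i-r_{i+1})/2$, the zeros on the right contribute at most
\[
\frac2{r_i-r_{i+1}}+\sum_{k<i}\frac1{r_k-r_i}\le2S_i .
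\]
Otherwise, the zeros on the left contribute at most $2S_{i+1}$ in the same way. So the whole sum is at most $4S$.
\end{proof}

\section{Conclusions}\label{sec:conc}
For orthonormal bases, the worst-case cost of carrying a structured backward error from a confederate matrix to its polynomial is governed by two quantities, the Markov constant and a truncated potential. They determine the amplification of an error on $H$ up to an absolute constant, whether or not $H$ is normal. The resulting bound needs no first order approximation, provided that the errors satisfy the condition of Theorem~\ref{thm:exact}. For the classical bases, a loss of order $n\log n$ on the circle and of order $n^2$ on the interval is unavoidable if only the norm of $\delta H$ is known.

Some questions remain. Our results concern the worst polynomial and the worst perturbation, and it would be useful to know whether the rounding errors of a specific algorithm, such as that of \cite{sr}, are amplified less. We have found the leading asymptotic constant of $\kappa_H$ for monomials, but only its order for Chebyshev polynomials. Finally, Theorem~\ref{thm:exact} applies to the bases of \cite{zr}, but Theorem~\ref{thm:plane} does not, because their orthogonality is not defined by a positive measure. Sharp estimates of $\kappa_H$ for those bases are left open.

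\end{document}
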